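# Unrolled Non-negative Elastic Net Decoding Can Beat the Sign-Rank Barrier When the ℓ₁ Penalty Is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative elastic net (NNN) decoding retrieves the documents whose embeddings jointly reconstruct a query. Its guarantee over dense retrieval concerns the exact minimizer, whereas its implementation runs $T$ steps of FISTA. We show that these two decoders can require very different embedding dimensions. The exact minimizer obeys the same sign-rank lower bound as dense retrieval. The unrolled solver does not.

For any ridge penalty in $[0,1]$, we construct a retrieval task on $n$ documents that $O(\log n)$ FISTA steps solve in dimension 8, even under inverse-polynomial perturbations. Dense retrieval and exact NNN decoding need dimension $\sqrt n/3-1$. In constant dimension this task requires $\Omega(\log n)$ steps, and $n^{\Omega(1)}$ steps without momentum. We also show that, for $4\le T\le k\le\sqrt n$, exact arithmetic and an index of polynomial size, the optimal dimension for retrieving every set of at most $k$ documents is $\Theta(k/T)$. The exact minimizer needs at least $2k$. Both constructions use a zero or sufficiently small $\ell_1$ penalty and add $O(n)$ auxiliary vectors to the index.

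## 1 Introduction

A dense retriever returns the documents on one side of a hyperplane. Its embedding dimension is therefore bounded below, up to an additive one, by the sign-rank of the relevance matrix, however the encoder is trained [22, 6].

Okajima, Ida, Yoshida and Nakamura [18] replace inner-product scoring by non-negative elastic net regression. For fixed embeddings and hyperparameters chosen per query, they prove that this decoder succeeds whenever dense retrieval does. They also give a three-document example on which only their decoder succeeds. They then train the embeddings through an unrolled FISTA solver, which serves as an approximation of the minimizer. Once the embeddings are trainable, a natural measure of their separation is the dimension that it saves.

For the exact minimizer, convex duality shows that the sign-rank bound still applies. The unrolled solver, however, has more structure than its limit. FISTA extrapolates from two consecutive iterates and clips the result at zero, and these two operations together can fold a document's score. We show that unit-norm embeddings can control such folds, with the standard step size and momentum schedule left unchanged.

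### 1.1 Contributions

1. We separate unrolled NNN decoding from dense retrieval and from its own limit, with dimension 8 against $\Omega(\sqrt n)$. For this task in constant dimension, the number of steps is optimal up to a constant factor, and removing momentum increases it exponentially (Theorem 2).
2. We show that $T$ steps reduce the dimension needed for all sets of size at most $k$ by a factor $\Theta(T)$, when $4\le T\le k\le\sqrt n$, the index has polynomial size and arithmetic is exact (Theorem 3).
3. We derive both constructions from a lemma that embeds a ReLU network in the index, where FISTA evaluates one layer per step (Lemma 4).

The constructions require $\lambda_2\in[0,1]$, small $\lambda_1\ge0$ and auxiliary index vectors. All lower bounds allow auxiliary vectors too.

### 1.2 Related Works

**Dimension of dense retrieval.** Weller et al. [22] study the dimension needed to retrieve all $k$-subsets. Without a margin requirement it is $2k+O(1)$ [2, 4]. Bangachev et al. [6] determine the dimension needed for the optimal margin. Theorem 3 goes below $2k$ by an unbounded factor.

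**Retrieval beyond a single inner product.** Jayaram [15] and Jayaram et al. [16] bound the dimension needed to approximate multi-vector scores by inner products. Agarwal et al. [1] prove an exponential separation for retrieval itself. In terms of the corpus size, their single-vector lower bound is $\exp(\Omega(\log^{1/3}n))$. Theorem 2 gives a constant-versus-polynomial gap for a different decoder. Such a gap would be easy to obtain with a freely chosen scoring function, such as a sinusoid of the inner product. Here the scoring procedure is a fixed convex solver.

**Sparse coding and unrolled networks.** FISTA is due to Beck and Teboulle [8], and learning through an unrolled solver to Gregor and LeCun [14]. Proposition 1 is a standard duality argument, close to the link between non-negative recovery and neighborly polytopes [11]. Our proofs borrow iterated folding [17, 20], digit extraction and layerwise counting [7], and a continuous form of pairwise independent hashing [9]. Attia and Koren [5] showed that Nesterov's method can be exponentially unstable, a related effect of momentum. Our contribution is to carry out folding and digit extraction inside unmodified FISTA, whose weights are a single low-rank Gram matrix, and to bound the resulting dimension from both sides.

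### 1.3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs. We use four known results.

- **(F1)** [12] A matrix $M\in\{\pm1\}^{Q\times n}$ has sign-rank at least $\sqrt{Qn}/\|M\|$.
- **(F2)** [21] Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\|\mathbb EX\|\le\mu\le x$. Then $\Pr(\|X\|\ge x)\le n(e\mu/x)^{x/R}$.
- **(F3)** [3] Any two finite multisets in $\mathbb R^D$ have submultisets, each of relative size at least $2^{-(D+1)}$, whose mutual inner products are all positive or all non-positive.
- **(F4)** [10] Given a multiset of $n$ hyperplanes in $\mathbb R^D$ and $1\le r\le n$, the space has a partition into $O_D(r^D)$ relatively open convex cells, each crossed by at most $n/r$ hyperplanes. A hyperplane crosses a cell if it meets the cell without containing it.

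## 2 Theoretical Analysis

### 2.1 Retrieval methods and the families they realize

An *index* is a matrix $U=[u_1,\dots,u_N]\in\mathbb R^{d\times N}$ with unit columns. The first $n$ columns represent documents, and any others are *auxiliary*. A query is a unit vector $v$.

**Dense retrieval** returns any number of columns with the highest scores $u_j^\top v$, provided they score strictly above all other columns.

**Exact NNN decoding** returns the support of

$$w^\star=\arg\min_{w\ge0}\ \tfrac12\|Uw-v\|^2+\lambda_1\|w\|_1+\tfrac{\lambda_2}2\|w\|^2 .$$

As in [18], the hyperparameters may depend on the query, and the minimizer must be unique.

**Unrolled NNN decoding** uses one pair $(\lambda_1,\lambda_2)$ for all queries. Put $L=\|U^\top U\|+\lambda_2$ and $a=1-\lambda_2/L$. Starting from $w^{-1}=w^0=0$, step $t=0,\dots,T-1$ computes

$$z^t=w^t+\beta_t(w^t-w^{t-1}),\qquad w^{t+1}=\Big[az^t+\tfrac1L\big(U^\top(v-Uz^t)-\lambda_1\mathbf 1\big)\Big]_+ .\tag{1}$$

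The decoder returns $\operatorname{supp}(w^T)$. We call the argument of $[\cdot]_+$ the *pre-activation*.

ISTA is the case $\beta_t=0$. FISTA, the solver of [18], has $\beta_0=0$ and $\beta_{t+1}=(\tau_t-1)/\tau_{t+1}$, where $\tau_0=1$ and $\tau_{t+1}=(1+\sqrt{1+4\tau_t^2})/2$. Since $\tau_1>3/2$ and $\tau_t\le\tau_{t+1}\le\tau_t+1$,

$$0\le\beta_t\le1\ \text{ for all } t,\qquad \beta_t\ge1/5\ \text{ for } t\ge2.\tag{2}$$

Our constructions use no other property of the schedule.

**Realizing a task.** A task is a family $\mathcal F=(S_1,\dots,S_Q)$ of subsets of $[n]$. Its relevance matrix has $M_{qj}=1$ if $j\in S_q$ and $M_{qj}=-1$ otherwise. A decoder *realizes* $\mathcal F$ in dimension $d$ with index size $N$ if there are an index and queries $v_q$ such that the set returned on $v_q$, intersected with $[n]$, equals $S_q$.

### 2.2 Main result

Full proofs are given in Appendix A.

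**Proposition 1.** *Every set returned by exact NNN decoding is strictly separated from the other columns of the same index by a hyperplane. Hence dense retrieval and exact NNN decoding both need $d\ge\operatorname{signrank}(M)-1$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every sufficiently large $n$ and every $\lambda_2\in[0,1]$, some family $\mathcal F$ of $n\lceil\log_2n\rceil$ subsets of $[n]$ has the following properties.*

*(a) For some $T\le C\log n$, $T$-step FISTA realizes $\mathcal F$ in dimension $8$ with index size $2n+O(\log n)$, using this $\lambda_2$ and any $\lambda_1\in[0,n^{-C}]$. This remains true if every column and query is perturbed by at most $n^{-C}$.*

*(b) Dense retrieval and exact NNN decoding need $d\ge\sqrt n/3-1$.*

*(c) Any realization by $T$ steps of (1), with any momentum schedule, has $(d+2)T\ge\frac12\log_2n-2$.*

*(d) Any realization by $T$ steps of ISTA has $T\ge c_d\,n^{1/(d+2)}$, where $c_d>0$ depends only on $d$.*

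*Parts (b)–(d) hold for every index size and all hyperparameters.*

**Theorem 3.** *Let $n\ge2$, $1\le k\le n$ and $T\ge4$. Let $\mathcal F$ consist of all subsets of $[n]$ of size at most $k$.*

*(a) For every $\lambda_2\in[0,1]$ and all sufficiently small $\lambda_1\ge0$, $T$-step FISTA in exact arithmetic realizes $\mathcal F$ in dimension $O(\lceil k/T\rceil)$ with index size $O(n+k\sqrt n+T^2)$.*

*(b) Any realization by $T$ steps of (1) with index size $N$ has $dT\log(N+1)\ge\log\binom nk$.*

*(c) If $n>2k$, dense retrieval and exact NNN decoding need $d\ge2k$.*

For $4\le T\le k\le\sqrt n$, part (a) uses an index of size $O(n)$, and part (b) gives $d=\Omega(k/T)$ for every index of size $n^{O(1)}$. The optimal dimension is therefore $\Theta(k/T)$.

*Proof outline of Theorem 2.* Auxiliary vectors deliver the score $y_1+jy_2/n$ to document $j$, where $y$ is encoded in the query. Every four steps then fold this score once. After $O(\log n)$ folds, the outcomes of distinct documents are almost uncorrelated for random $y$. The relevance matrix thus has small spectral norm, which yields all three lower bounds.

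*Proof outline of Theorem 3.* Three steps select the documents lying in a thin slab, and these documents keep positive weight afterwards. In dimension $O(k/T)$, a slab with polynomially bounded integer coefficients can isolate any $O(k/T)$ documents. The query stores $\Theta(T)$ such slabs in its digits, and auxiliary vectors read them out in turn. Counting activation patterns gives the matching lower bound.

### 2.3 Discussion of the result

**The gain occurs before convergence.** One step of (1) returns $\{j:u_j^\top v>\lambda_1\}$, and Proposition 1 covers the limit. On the task of Theorem 2, the required dimension is thus $\Omega(\sqrt n)$ after one step, at most 8 after a suitable $O(\log n)$ steps, and $\Omega(\sqrt n)$ again for the minimizer.

**Inference cost.** Running (1) takes $O(dNT)$ arithmetic operations. In Theorem 2 this is $O(n\log n)$, whereas a full scan of any valid dense index takes $\Omega(n^{3/2})$. In the tight range of Theorem 3, $dT=\Theta(k)$, so iterations replace coordinates at the same order of cost.

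**The separation does not depend on filtering.** In Theorem 2(a), fix $\lambda_1$, regard all $N$ columns as documents, and take the full supports as the relevant sets. FISTA then returns exactly these sets. Any realization of this larger task also realizes $\mathcal F$, so the lower bounds still apply.

## 3 Unrolled decoding: programs and simulation

Both constructions are designed for an idealized system in which documents do not interact. Put $A_t=a(1+\beta_t)$ and $B_t=a\beta_t$.

A *program* consists of features $x_1,\dots,x_n\in\mathbb R^m$, a finite set of inputs $Y\subset\mathbb R^\ell$, and signals $s_1(y),\dots,s_{T-1}(y)\in\mathbb R^m$, with $s_0=0$. On input $y$, document $j$ starts from $\omega_j^{-1}=\omega_j^0=0$ and follows

$$\pi_j^t=A_t\omega_j^t-B_t\omega_j^{t-1}+x_j^\top s_t(y),\qquad\omega_j^{t+1}=[\pi_j^t]_+ .\tag{3}$$

The output is $S(y)=\{j:\pi_j^{T-1}>0\}$, and the *margin* is $\gamma=\min_{j,y}|\pi_j^{T-1}|$.

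The signals are *computed by a network with memory $p$ and $W$ units* if there are states $h_l\in\mathbb R^p$, with $h_0=0$, as follows. For each layer $l=0,\dots,T-2$, the pair $(h_{l+1},s_{l+1})$ is a linear function of units of the form $[\text{affine function of }(h_l,y)]_+$. The layers have $W$ units in total.

**Lemma 4.** *Let $\lambda_2\in[0,1]$ and $T\ge2$. Let $N$ be even, with $N\ge8T^2$ and $N\ge2(n+W+2mT+2)$. Put $a=1-\lambda_2/(N-2+\lambda_2)$, and consider a program with margin $\gamma>0$.*

*(i) Suppose the signals are computed by a network with memory $p$ and $W$ units. Then $T$-step FISTA realizes $(S(y))_{y\in Y}$ with index size $N$ in dimension $\ell+5m+4p+4$, for all sufficiently small $\lambda_1\ge0$.*

*(ii) Suppose the signals are affine in $y$. Then the same holds with $W=0$ in dimension $\ell+m+4$. Let $R\ge N$ bound $\ell$, $1/\gamma$, and the absolute values of all entries of the features, inputs and signal coefficients. Then $\lambda_1$, and perturbations of the columns and queries, may be as large as $(R2^T)^{-C'}$, for an absolute constant $C'$.*

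Under these hypotheses $1-a\le1/(6T^2)$. Together with (2), this gives

$$a\ge5/6,\qquad 1\le A_t\le2\quad\text{and}\quad 1/6\le B_t\le1\quad\text{for }t\ge2.\tag{4}$$

## 4 Conclusion

With trainable embeddings, exact NNN decoding remains subject to the sign-rank bound. With a small $\ell_1$ penalty and auxiliary vectors, its FISTA implementation can reduce the dimension from $\Omega(\sqrt n)$ to a constant. For all sets of size at most $k$, the reduction is a factor $\Theta(T)$ in the range stated above.

**Limitations and future directions.** These are existence results with unoptimized constants. We do not show that training finds such embeddings, or that they explain the benchmark gains in [18]. The constructions cover the variant with $\lambda_1=0$ evaluated there, but not a fixed positive $\lambda_1$ as $n$ grows. Theorem 3 saves coordinates and does not save query bits, since any decoder needs $\log_2\binom nk$ of them. We leave open whether $\sqrt n$ in Theorem 2 can be raised to $n^{1-o(1)}$.

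## A Proofs

### A.1 Proof of Proposition 1

If $\lambda_2>0$, the KKT conditions give $\lambda_2w_j^\star=[u_j^\top r-\lambda_1]_+$ with $r=v-Uw^\star$. The support is therefore $\{j:u_j^\top r>\lambda_1\}$.

If $\lambda_2=0$, then $w^\star$ is also the unique solution of the linear program

$$\min\{\lambda_1\mathbf 1^\top w:\ Uw=Uw^\star,\ w\ge0\}.$$

A solvable linear program has a strictly complementary primal–dual solution [13]. Its dual vector $r$ has $u_j^\top r=\lambda_1$ on the support and $u_j^\top r<\lambda_1$ elsewhere.

In both cases a threshold $\theta$ separates the two groups strictly. Doing this for each query gives a matrix $(u_j^\top r_q-\theta_q)_{q,j}$ of rank at most $d+1$ with the signs of $M$. The same argument applies directly to dense retrieval. ∎

### A.2 A clock from two coordinates

**Lemma 5.** *Let $0<\mu<\mu'\le1/(2T^2)$ and $\Delta=\mu'-\mu$. Run $w^{t+1}=[(1-\mu)z^t+\mu]_+$ with the initialization and extrapolation of (1), where $\beta_t\in[0,1]$. Define $z'^t$ likewise using $\mu'$. For each $0\le l\le T-2$ there is an affine function $G_l$ such that*

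$$G_l(z^l,z'^l)=0,\qquad G_l(z^t,z'^t)\le-1\quad(0\le t\le T-1,\ t\ne l).$$

*Its coefficients are bounded by a polynomial in $T$, $1/\mu$ and $1/\Delta$.*

*Proof.* Put $e_t=1-w^t$ and $D_t=e_{t-1}-e_t$. As long as no clipping occurs,

$$e_{t+1}=(1-\mu)(1-z^t)=(1-\mu)(e_t-\beta_tD_t),\qquad D_{t+1}=\mu e_t+(1-\mu)\beta_tD_t .$$

Induction gives $\mu/2\le D_t\le t\mu$ and $1/2\le1-\mu T^2\le e_t\le1$ for $1\le t\le T$. In particular, clipping never occurs. The corresponding bounds hold for the primed sequence. We show that the points $(e_t,e'_t)$ are in strictly convex position.

The ratios $\varrho_t=e_t/e_{t-1}$ satisfy $\varrho_0=1$ and $\varrho_{t+1}=(1-\mu)(1+\beta_t-\beta_t/\varrho_t)$. This expression is positive and nondecreasing in $\varrho_t$. By induction,

$$\varrho'_{t+1}/\varrho_{t+1}\le(1-\mu')/(1-\mu)\le1-\Delta .$$

Hence $q_t=e'_t/e_t$, which is at least $1/2$, satisfies $q_t-q_{t+1}\ge\Delta/2$.

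Let $\nu=\mu/(1-\mu)$ and $E_t=D_t/\nu$. Then $E_0=0$ and $E_{t+1}=\beta_tE_t+e_{t+1}$, so $E_t\le T$. The ratio $R_t=E'_t/E_t$ has $R_1=q_1$. Moreover, $R_{t+1}$ is a convex combination of $R_t$ and $q_{t+1}$, with weight $e_{t+1}/E_{t+1}\ge1/(2T)$ on the latter. Thus $R_t\ge q_t$ and $R_t-R_{t+1}\ge\Delta/(4T)$. The slopes $k_t=D'_t/D_t=(\nu'/\nu)R_t$ decrease by at least the same amount.

Put $\bar k=(k_{l+1}+k_{l+2})/2$ and

$$\Phi_t=(e'_t-e'_{l+1})-\bar k(e_t-e_{l+1}).$$

Then $\Phi_{l+1}=0$ and $\Phi_t-\Phi_{t-1}=D_t(\bar k-k_t)$. This increment is at most $-\mu\Delta/(16T)$ for $t\le l+1$, and at least $\mu\Delta/(16T)$ for $t\ge l+2$. Finally, $\Phi_{t+1}$ is a fixed affine function of $(z^t,z'^t)$. Multiplying that function by $-16T/(\mu\Delta)$ gives $G_l$. ∎

### A.3 Proof of Lemma 4

We first take $\lambda_1=0$. Put $L=N-2+\lambda_2\ge6T^2$ and $\kappa=2/L$.

**Removing the unit-norm constraint.** Take any $g_1,\dots,g_{N/2}\in\mathbb R^{d-1}$ with $\sum_i\|g_i\|^2=1$. Let the index consist of the pairs

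$$\big(g_i,\ \pm\sqrt{1-\|g_i\|^2}\big).$$

Then $UU^\top=\operatorname{diag}(2\sum_ig_ig_i^\top,\ N-2)$, so $L$ is the constant prescribed in (1).

Let the query be $v=(q/\|q\|,0)$. By induction, the two members of each pair have equal weights, so their last coordinates cancel in $Uz^t$. After all weights are multiplied by $L\|q\|$, the iteration becomes

$$w_i^{t+1}=\Big[az_i^t-\kappa\sum_jg_i^\top g_j\,z_j^t+g_i^\top q\Big]_+ .\tag{5}$$

It remains to choose the vectors $g_i$ and $q$. Each document is represented by one member of its pair.

**Preparing the network.** Define $O_0=0$ and $O_t=(s_t+\beta_tO_{t-1})/(1+\beta_t)$, so that

$$s_t=(1+\beta_t)O_t-\beta_tO_{t-1}.\tag{6}$$

We use a network that outputs $O_t$ in place of $s_t$. In case (i), append $O_l$ to the state. Since $x=[x]_+-[-x]_+$, this costs $2m$ extra units per layer and gives memory $p'=p+m$. In case (ii), each $O_t$ is affine in $y$, with coefficients at most $2R$ in absolute value. Then $2m$ units per layer suffice, with memory $p'=0$.

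Let $I_l$ be the set of units in layer $l$, and write

$$\sigma_i=[\alpha_i^\top h_l+c_i^\top(y,1)]_+\ \ (i\in I_l),\qquad h_{l+1}=\sum_{i\in I_l}\sigma_if_i,\qquad O_{l+1}=\sum_{i\in I_l}\sigma_io_i .$$

Divide $\mathbb R^{4p'}$ into four registers indexed modulo 4. For $i\in I_l$, let $\rho_i$ hold $\alpha_i$ in register $l$, hold $-f_i/(\kappa(1+\beta_{l+1}))$ in register $l+1$, and vanish elsewhere.

Replacing $(\alpha_i,f_i,c_i,o_i)$ by $(\eta\alpha_i,\eta f_i,\eta^{2l}c_i,\eta^{-2l}o_i)$, for $\eta>0$, multiplies $\sigma_i$ by $\eta^{2l}$ and preserves the outputs. We may therefore assume $\sum_i\|\rho_i\|^2\le1/2$. In case (ii) there are no registers, and no rescaling is needed.

**The clock and the intended trajectory.** Put $\theta_1=1/4$ and $\theta_2=(15/16-\sum_i\|\rho_i\|^2)^{1/2}$. For $c=1,2$, let $\mu_c=\lambda_2/L+\kappa\theta_c^2$. Then

$$\mu_1\ge\frac1{8L},\qquad\mu_2-\mu_1\ge\frac3{4L},\qquad\mu_2\le\frac3L\le\frac1{2T^2},$$

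so Lemma 5 applies.

We want unit $i\in I_l$ to have weight $\sigma_i$ at time $l+1$ and weight zero at all other times. Its extrapolated values would then be

$$\hat z_i^{l+1}=(1+\beta_{l+1})\sigma_i,\qquad\hat z_i^{l+2}=-\beta_{l+2}\sigma_i,\qquad\hat z_i^t=0\ \text{ otherwise}.\tag{7}$$

Choose $K>0$ larger than every value of

$$a\hat z_i^t+c_i^\top(y,1)-\kappa\sum_{i'}\rho_i^\top\rho_{i'}\hat z_{i'}^t$$

along this trajectory, over all $i$, $t$ and $y\in Y$. Write $KG_l(z,z')=\Gamma_{l0}+\Gamma_{l1}z+\Gamma_{l2}z'$.

**The vectors.** Split $\mathbb R^{d-1}$ into blocks of sizes $2$, $\ell+1$, $4p'$ and $m$. This gives the claimed dimensions. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of the first block, and let $\mathbf e$ be the last basis vector of the second block. For small $\varepsilon>0$, take $q=\varepsilon^{-1}(0;(y,1);0;0)$ and the following vectors $g$.

| Vector | Clock block | Input block | Registers | Output block | Weight scale |
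|---|---|---|---|---|---|
| clock $c$ | $\theta_c\mathbf e_c$ | $\varepsilon\mu_c\mathbf e$ | $0$ | $0$ | $1$ |
| unit $i\in I_l$ | $-\frac\varepsilon\kappa\big(\frac{\Gamma_{l1}}{\theta_1},\frac{\Gamma_{l2}}{\theta_2}\big)$ | $\varepsilon^2(c_i+\Gamma_{l0}\mathbf e)$ | $\rho_i$ | $-\frac\varepsilon\kappa o_i$ | $\varepsilon$ |
| document $j$ | $0$ | $0$ | $0$ | $\varepsilon x_j$ | $\varepsilon^3$ |

Pad with zero vectors until there are $N/2$. The squared norms sum to $1+O(\varepsilon^2)$. Shorten the clock block of clock 2 by $O(\varepsilon^2)$ to make the sum exactly 1.

Divide each weight by its scale, and mark the result with a hat. Substitution in (5) gives the following pre-activations, up to linear forms in $\hat z^t$ with coefficients $O(\varepsilon^2)$:

$$\begin{aligned}
\text{clock }c:&\quad(1-\mu_c)\hat z_c^t+\mu_c,\\
\text{unit }i\in I_l:&\quad a\hat z_i^t+c_i^\top(y,1)-\kappa\sum_{i'}\rho_i^\top\rho_{i'}\hat z_{i'}^t+KG_l(\hat z^t_{\rm clock}),\\
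\text{document }j:&\quad a\hat z_j^t+x_j^\top\sum_io_i\hat z_i^t .
\end{aligned}\tag{8}$$

Here the sums run over units, and $\hat z^t_{\rm clock}$ is the pair of clock values.

**Verification of the limiting system.** In (8), the clocks follow Lemma 5. We verify the intended trajectory of the units by induction on $t$. Let $i\in I_l$.

If $t\ne l$, the gate contributes at most $-K$, so the new weight is zero.

If $t=l$, both the gate and $\hat z_i^l$ vanish. By (7), only layers $l-1$ and $l-2$ contribute to the register term. Layer $l-2$ shares no register with layer $l$. Layer $l-1$ shares only register $l$, and contributes

$$\alpha_i^\top\sum_{i'\in I_{l-1}}\sigma_{i'}f_{i'}=\alpha_i^\top h_l .$$

The new weight is therefore $\sigma_i$, as required.

By (6) and (7), $\sum_io_i\hat z_i^t=s_t$. The documents thus follow (3) exactly. Their final pre-activations are nonzero, and $Y$ is finite. By continuity, their signs persist for a sufficiently small $\varepsilon>0$, and then for all sufficiently small $\lambda_1\ge0$. This proves (i) and the first claim of (ii).

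**Verification of the precision bound.** In case (ii), the numbers $K$, $\Gamma_{lc}$ and $1/\kappa$ are bounded by $R^{O(1)}$. Write the rescaled iteration as

$$\hat w^{t+1}=[(H+E)\hat z^t+b]_+,$$

where $H$ and $b$ describe (8), and $E$ has entries bounded by $\varepsilon^2R^{O(1)}$.

There are no registers, so $H$ is block lower triangular in the order clocks, units, documents. Its diagonal blocks are diagonal matrices with entries in $[0,1]$. Use the maximum norm with the three groups weighted by $1$, $R^{-c}$ and $R^{-2c}$, for a large constant $c$. In this norm, $H$ has operator norm at most 2, and $E$ has operator norm at most $\varepsilon^2R^{O(1)}$, which we may take below 1.

Extrapolation increases the larger norm of two consecutive iterates by a factor of at most 3, and clipping is 1-Lipschitz. Hence all iterates are bounded by $R^{O(1)}2^{O(T)}$, and all pre-activations differ from those of (8) by at most $\varepsilon^2R^{O(1)}2^{O(T)}$. A choice $\varepsilon=(R2^T)^{-O(1)}$ makes this error at most $\gamma/2$.

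After undoing the scalings, the final document pre-activations in (1) have absolute value at least $(R2^T)^{-O(1)}$. For every index, the matrix $aI-U^\top U/L$ has spectral norm at most 1. Changing $\lambda_1$, the query and each column by at most $\delta\le1/N$, with $L$ recomputed, therefore changes the pre-activations by at most $\delta N^{O(1)}2^{O(T)}$. Taking $\delta=(R2^T)^{-C'}$ preserves their signs. ∎

### A.4 Proof of Theorem 2

Let $r$ be the least integer with $(24/25)^r\le1/(8n^2)$. Put $T=4r+4$ and $N=2(n+4T+2)$. For large $n$ we have $N\ge8T^2$. Define $a$ as in Lemma 4, so that (4) holds.

**The program.** Take $x_j=(1,j/n)$ and inputs $y\in[0,1/2]^2$. Put $\xi_j=x_j^\top y\in[0,1]$. Set $s_1=y$ and $s_t=(c_t,0)$ for $t\ge2$, with constants $c_t$ chosen below. We suppress the index $j$.

We have $\omega^1=0$ and $\omega^2=\xi$. The choice $c_2=-2$ gives $\omega^3=0$.

Suppose that, for some $t\ge3$,

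$$(\omega^{t-1},\omega^t)=(HF(\xi),\,0),\qquad H>0,\quad F:[0,1]\to[0,1].\tag{9}$$

This holds at $t=3$ with $H=1$ and $F$ the identity. Put

$$J=B_tH,\quad B=B_{t+2},\quad P=A_{t+2}A_{t+1}-B,\quad\theta=\frac{JP}{P+B},\quad H'=B\theta .$$

By (4), $5/6\le A_{t+2}-B_{t+2}\le P\le4$. Choose

$$c_t=J,\qquad c_{t+1}=-A_{t+1}\theta,\qquad c_{t+2}=B\theta,\qquad c_{t+3}=-2H'.$$

With $\zeta=J(1-F(\xi))\in[0,J]$, recursion (3) gives

$$\omega^{t+1}=\zeta,\qquad\omega^{t+2}=A_{t+1}[\zeta-\theta]_+,\qquad
\omega^{t+3}=\begin{cases}B(\theta-\zeta),&\zeta\le\theta,\\P(\zeta-\theta),&\zeta\ge\theta,\end{cases}\qquad\omega^{t+4}=0 .$$

Both branches of $\omega^{t+3}$ have range $[0,H']$. Thus (9) holds at $t+4$ with $H'$ and $V\circ F$, where $V$ maps each of two intervals affinely onto $[0,1]$. These intervals have lengths $P/(P+B)$ and $B/(P+B)$, both at most $24/25$. Also $H/72\le H'\le H$.

Apply this construction $r$ times. At $t=4r+3=T-1$, choose $c_t=B_tH/2$. The final pre-activation is

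$$\pi_j^{T-1}=B_{T-1}H\big(\tfrac12-F(\xi_j)\big),\qquad H\ge72^{-r}.\tag{10}$$

Here $[0,1]$ is partitioned into intervals of length at most $1/(8n^2)$, and $F$ maps each of them affinely onto $[0,1]$.

**The relevance matrix.** Let $\chi=\operatorname{sign}(1/2-F)$. It has integral zero on every interval of the partition. Any other interval contains at most two incomplete pieces, each contributing at most half the length of its piece. Hence $|\int_I\chi|\le1/(8n^2)$ for every interval $I\subseteq[0,1]$.

Let $y$ be uniform on $[0,1/2]^2$. For $j\ne j'$, the pair $(\xi_j,\xi_{j'})$ is uniform on a parallelogram in $[0,1]^2$ of area $|j-j'|/(4n)$. Its sections are intervals, so

$$|\mathbb E\,\chi(\xi_j)\chi(\xi_{j'})|\le4n\cdot\frac1{8n^2}=\frac1{2n}.$$

Draw $Q=n\lceil\log_2n\rceil$ independent inputs $y_q$, and put $M_{qj}=\chi(x_j^\top y_q)$. Then $M^\top M$ is a sum of independent positive semidefinite matrices of norm $n$, and $\|\mathbb EM^\top M\|\le3Q/2$. By (F2),

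$$\Pr(\|M\|^2\ge9Q)\le n(e/6)^{9Q/n}\le n^{-8}.$$

The map $F$ preserves Lebesgue measure, and $\xi_j$ has density at most 2. Thus $|F(\xi_j)-1/2|<n^{-3}$ has probability at most $4n^{-3}$. A union bound over the $nQ$ entries tends to zero. We can therefore fix inputs for which this event never occurs and

$$\|M\|\le3\sqrt Q.\tag{11}$$

Let $\mathcal F$ be the task with relevance matrix $M$.

**Verification of (a).** By (10), the margin is at least $72^{-r}n^{-3}/6=n^{-O(1)}$. The signals are affine, with coefficients bounded by 2. Lemma 4(ii) applies with $\ell=m=2$ and $R=n^{O(1)}$, and $2^T=n^{O(1)}$.

**Verification of (b).** Combine (11), (F1) and Proposition 1.

**Verification of (c).** A constant submatrix with $Q'$ rows and $n'$ columns has norm $\sqrt{Q'n'}$. By (11),

$$Q'n'\le9Q\quad\text{for every constant submatrix of }M.\tag{12}$$

Consider any realization, and now let $T$ denote its number of steps. On query $q$, document $j$ follows

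$$w_j^{t+1}=[az_j^t+(u_j,1)^\top b_q^t]_+,\qquad b_q^t=(v_q-Uz^t,\,-\lambda_1)/L,\tag{13}$$

and $b_q^t$ does not depend on $j$.

Suppose we have a submatrix on which, at each step before $t$, the pre-activations are all positive or all non-positive. On this submatrix each earlier clipping is either the identity or zero. The pre-activation at step $t$ therefore has the form $(u_j,1)^\top\tilde b_q$. By (F3), we can fix the outcome of step $t$ too, keeping a fraction $2^{-(d+2)}$ of the rows and of the columns.

After $T$ steps the submatrix is constant. Hence $Qn\,4^{-(d+2)T}\le9Q$, which implies (c).

**Verification of (d).** For ISTA, $z^t=w^t$ and $a\ge0$. Unrolling (13) gives

$$w_j^T=\max\Big\{0,\ \max_{0\le l<T}\ (u_j,1)^\top\sum_{t=l}^{T-1}a^{T-1-t}b_q^t\Big\}.$$

Thus $S_q$ is a union of $T$ sets of the form $\{j\in[n]:(u_j,1)^\top b>0\}$.

By (11), the entries of $M$ have sum at least $-3Q\sqrt n$. For $n\ge81$, at least one third of them are therefore positive, and at least $Q/5$ rows have $|S_q|\ge n/6$. For each such row, choose $b_q\in\mathbb R^{d+1}$ whose set lies in $S_q$ and has at least $n/(6T)$ elements.

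We may assume $12T\le n$. Apply (F4), with parameter $12T$, to the hyperplanes $\{b:(u_j,1)^\top b=0\}$. Some cell contains $\Omega_d(Q/T^{d+1})$ of the vectors $b_q$. Fix one of these vectors. At least $n/(12T)$ documents in its set have hyperplanes that do not cross the cell, so they belong to the set of every $b_q$ in that cell. This is a constant submatrix, and (12) gives $T^{d+2}=\Omega_d(n)$. ∎

### A.5 Proof of Theorem 3

The next lemma uses random low-dimensional vectors, in the spirit of the Khatri–Rao construction in [6]. Because FISTA can select a slab directly, we need no quadratic lift.

**Lemma 6.** *Let $n\ge2$ and $1\le b\le n$. There are $\phi_1,\dots,\phi_n\in\mathbb R^{2b+1}$ with the following property. For every $S\subseteq[n]$ with $|S|\le b$, some integer vector $\psi$ with $\|\psi\|_\infty\le300n^5$ satisfies $|\phi_j^\top\psi|<1$ for $j\in S$ and $|\phi_j^\top\psi|>1$ for $j\notin S$.*

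*Proof.* Draw independent standard Gaussian vectors $\varphi_j\in\mathbb R^{2b+1}$, and put $\delta=1/(4n)$. The span of $\{\varphi_i:i\in S\}$ has codimension at least $b+1$. For $j\notin S$, the probability that $\varphi_j$ is within distance $\delta$ of this span is at most $\delta^{b+1}$. There are at most $(2n)^{b+1}$ pairs $(S,j)$, so the total probability is at most $1/4$. By Markov's inequality, $\sum_j\|\varphi_j\|^2\le6n^2$ with probability at least $1/2$. Fix vectors for which all these distances are at least $\delta$ and all norms are at most $3n$.

Given $S$, draw a standard Gaussian $g$ in the orthogonal complement of its span. The probability that $|\varphi_j^\top g|<\delta^2$ for some $j\notin S$ is at most $n\delta=1/4$. Also $\|g\|\le3n$ with probability at least $1/2$. Fix $g$ with $\|g\|\le3n$ for which the first event fails.

Round $96n^4g$ to the nearest integer vector $\psi$. Before rounding, the inner products with $\varphi_j$ vanish on $S$ and have absolute value at least $6n^2$ elsewhere. Rounding changes each by at most $3n\sqrt{3n}/2<3n^2$. Take $\phi_j=\varphi_j/(3n^2)$. ∎

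**Verification of (a).** Put $r=\lfloor(T-1)/3\rfloor\ge T/6$ and $b=\lceil k/r\rceil=O(\lceil k/T\rceil)$. Use the features $x_j=(\phi_j,1)$, so that $m=2b+2$. Partition a target set $S$ into $r$ possibly empty parts $S^{(i)}$ of size at most $b$. Let $\psi_1,\dots,\psi_r$ be the corresponding vectors from Lemma 6.

The network below has $W=O((k+T)\sqrt n)$ units, regardless of $a$. We can thus fix $N=O(n+k\sqrt n+T^2)$ and $a$ as in Lemma 4 before defining the signals.

*Selecting one part.* Divide the last $3r$ steps into $r$ rounds, and let all earlier signals be zero. Choose $\Lambda\ge2|\phi_j^\top\psi_i|$ for all $j$, $i$ and $S$. If round $i$ starts at step $t\ge1$, use

$$s_t=\eta^i(\psi_i,0),\qquad s_{t+1}=\eta^i(0,-\Lambda),\qquad s_{t+2}=\tfrac12\eta^iB_{t+2}(\psi_i,1),$$

where $\eta>0$ is small.

Consider a document at rest, meaning that $\omega^{t-1}=\omega^t=0$, and put $\xi=\phi_j^\top\psi_i$. By (3),

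$$\omega^{t+1}=\eta^i[\xi]_+,\qquad\omega^{t+2}=0,\qquad\pi^{t+2}=\tfrac12\eta^iB_{t+2}(1-|\xi|).$$

If $j\notin S^{(i)}$, the last pre-activation is strictly negative, and the document is again at rest. If $j\in S^{(i)}$, its last two weights are $(0,\eta^ic)$, where $c>0$ does not depend on $\eta$.

*Selected documents stay positive.* Divide the later trajectory of such a document by $\eta^i$. As $\eta\to0$, it converges to the trajectory that starts from $(0,c)$ and receives no signals.

On that trajectory, as long as there is no clipping, the drops $D_t=\omega^{t-1}-\omega^t$ satisfy

$$D_{t+1}=(1-a)\omega^t+B_tD_t .$$

Let $\bar\omega\ge c$ be the running maximum, last attained at time $t_0$. Then $D_{t_0}\le0$, and until a new maximum occurs, $D_{t_0+l}\le l(1-a)\bar\omega$. Every pre-activation is therefore at least $\bar\omega(1-(1-a)T^2)\ge c/2$, so clipping never occurs.

There are finitely many targets and documents. One sufficiently small $\eta$ thus makes the program output every target $S$ with positive margin.

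*Reading the slabs from the query.* Let $D=\lceil\sqrt n\rceil$. Since $D^{20}>600n^5$, each $\psi_i$ is a fixed affine function of $p=20(2b+1)$ digits in $\{0,\dots,D-1\}$. The input $y\in\mathbb R^p$ has one coordinate for each digit position. If that position holds the digits $\delta_1,\dots,\delta_r$ in the successive rounds, the coordinate is

$$h=\sum_{i=1}^r\delta_i(2D)^{1-i}\in[\delta_1,\ \delta_1+\tfrac12].$$

The leading digit is recovered by

$$\delta_1=\sum_{c=1}^{D-1}\big([2(h-c)+1]_+-[2(h-c)]_+\big),$$

and $2D(h-\delta_1)$ encodes the remaining digits in the same form.

Since $h=[h]_+$ and $1=[1]_+$, one layer of $O(pD)$ units can output any affine function of the leading digits. The same layer can either keep its state or remove those digits. Layer 0 reads $y$ and later layers read the state. Digits are removed by the layer that outputs the third signal of a round.

This network computes all the signals with memory $p$ and $W=O(TpD)=O((k+T)\sqrt n)$ units. Lemma 4(i) now gives dimension $O(b)$.

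**Verification of (b).** Any $N$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ positivity patterns. Indeed, after subtracting a sufficiently small positive constant from all of them, each pattern occurs on an open cell of a hyperplane arrangement.

Fix the index and the hyperparameters. Once the positivity patterns of the earlier steps are fixed, the $N$ pre-activations at the next step of (1) are affine in $v$. There are therefore at most $(N+1)^{dT}$ possible supports, and a realization needs at least $\binom nk$.

**Verification of (c).** Suppose $d\le2k-1$, and choose $d+2\le2k+1\le n$ document vectors. By Radon's theorem [19], they split into two nonempty parts with intersecting convex hulls. The smaller part has at most $k$ elements, and no hyperplane strictly separates it from the other documents. By Proposition 1, neither decoder can return it. ∎
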